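# Rates of strong convergence for equilibrium problems and fixed point problems in Banach spaces, and their optimality in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a quantitative form of the theorem of Hieu and Strodiot on the Halpern extragradient method. That theorem concerns a pseudomonotone Lipschitz-type equilibrium problem and a quasi-$\phi$-nonexpansive mapping in a uniformly convex and uniformly smooth Banach space. Under its hypotheses, we bound the error at every iteration by a modulus of the problem. If the space is $q$-uniformly convex and a Hölder error bound with exponent $\gamma$ holds, suitable weights give convergence to the generalized projection of the anchor at the rate $n^{-\gamma/(q(q-\gamma))}$. We then introduce a restarted method which, under the original hypotheses alone, converges strongly to a solution, not necessarily the projection. If the error bound holds and the space is $q$-uniformly convex and $s$-uniformly smooth, this method has the faster rate $n^{-\gamma/(q-s\gamma)}$, and a linear rate when $q=s=2$ and $\gamma=1$. Neither method needs to know the error bound. In $L^p$, $1<p<\infty$, both polynomial rates are optimal in the worst case among all deterministic and randomized methods that access the mapping through its values.

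**Mathematics Subject Classification.** 90C33, 47J25, 90C60.

**Keywords.** Equilibrium problem, fixed point problem, extragradient method, Halpern iteration, error bound, convergence rate, lower complexity bound.

## 1. Introduction

Let $E$ be a real Banach space, $C\subset E$ a nonempty closed convex set, and $f:C\times C\to\mathbb R$ a bifunction vanishing on the diagonal. The equilibrium problem [3] is to
$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge 0 \text{ for every } y\in C. \tag{EP}$$
Write $\mathrm{EP}(f,C)$ for its solution set. Given also a mapping $S:C\to C$, we look for a point of
$$F:=\mathrm{EP}(f,C)\cap \mathrm{Fix}(S).$$

For pseudomonotone $f$, a standard tool is the extragradient step [20], which consists of two convex programs. Alternating it with an averaged step for $S$ need not give norm convergence, even when $f=0$ and $S$ is nonexpansive in a Hilbert space [9]. Hieu and Strodiot [12, Theorem 3.1] therefore added a Halpern anchor $u$ [11]. They proved that, in a uniformly convex and uniformly smooth space, the resulting iterates converge strongly to the generalized projection $\Pi_F(u)$. Related Bregman and self-adaptive schemes appear in [7, 10, 17]. The theorem in [12] gives no rate.

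Some quantitative results are known. Pischke and Kohlenbach [19] obtained rates of metastability for Halpern-type iterations with Bregman distances. Closest to the present work, Barros, Guigues, Behling and Santos [2] studied Halpern iterations with weights $\alpha_n$ in Euclidean space. Under a Hölder error bound with exponent $\gamma$, they obtained a norm error of order $\alpha_n^{\gamma/(4-2\gamma)}$. Without an anchor, averaged iterations in Hilbert space are much faster under such a bound: the rate is $n^{-\gamma/(2-2\gamma)}$, and linear if $\gamma=1$ [4]. However, they lose the guarantee of strong convergence when the bound fails. This leads to the following question.

**Question.** *How fast can the problem of [12] be solved in norm? Can one method converge strongly under the hypotheses of [12] alone, and also attain the best possible rate whenever an unknown Hölder error bound holds?*

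Our results are as follows. The hypotheses of [12], recalled as Conditions A–C in Sect. 3, and $F\neq\emptyset$ are assumed throughout.

1. With no further assumption, the method of [12] satisfies an explicit error estimate at every iteration (Theorem 3.1). The estimate implies the convergence theorem of [12]. In Hilbert space it is optimal up to a constant for every concave modulus (Theorem 5.1(iii)).
2. In a $q$-uniformly convex space, under a Hölder error bound and with $\alpha_n=2/(n+3)$, the method converges to $\Pi_F(u)$ at the rate $n^{-\gamma/(q(q-\gamma))}$ (Theorem 3.2).
3. A new restarted method always converges strongly to a point of $F$. If the error bound holds and $E$ is $q$-uniformly convex and $s$-uniformly smooth, its rate is $n^{-\gamma/(q-s\gamma)}$, or linear if $s\gamma=q$ (Theorem 4.1).
4. In $L^p$, no method that accesses $S$ through its values improves either polynomial rate in the worst case, even with randomization (Theorem 5.1).

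Under a Hölder error bound, the optimal worst-case errors after $n$ evaluations of $S$ are therefore of the following orders.

| Space | Approximating $\Pi_F(u)$ | Approximating some point of $F$ |
|---|---|---|
| $L^p$, $1<p\le2$ | $n^{-\gamma/(4-2\gamma)}$ | $n^{-\gamma/(2-p\gamma)}$ |
| $L^p$, $2\le p<\infty$ | $n^{-\gamma/(p(p-\gamma))}$ | $n^{-\gamma/(p-2\gamma)}$ |

The last column excludes the case $p=2$, $\gamma=1$, where the restarted method is linear. The table shows that the faster rate cannot be had while keeping the limit $\Pi_F(u)$. It also shows that for $p\ne2$ a linear error bound does not permit a linear worst-case rate.

In Euclidean space the upper bound in item 2 has the exponent found in [2]. In Hilbert space the rates in item 3 are those of the unanchored iteration in [4]. To our knowledge, the unconditional estimate, the exponents outside Hilbert space, their attainment together with unconditional strong convergence, and the matching lower bounds for all $p$ and $\gamma$ are new.

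Several ingredients have precedents. Our modulus is analogous to the variational source conditions of regularization theory [8]. Restarts of Halpern's iteration give linear convergence for linear programs [14], and fast steps are safeguarded by a convergent base iteration in [21]. The lower bounds adapt the hidden-sign constructions of Nemirovski and Yudin [16] and the string-guessing argument of [5]. Related Euclidean bounds for methods with feasibility updates are in [18].

Section 2 collects the tools. Section 3 estimates the error of the Halpern extragradient method, Sect. 4 studies the restarted method, and Sect. 5 proves the lower bounds.

## 2. Preliminaries

Throughout, $E$ is uniformly convex and uniformly smooth. Its normalized duality mapping $J:E\to E^*$ is then a bijection that is uniformly continuous on bounded sets. The Lyapunov functional [1] is
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2. \tag{1}$$
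If $Jw=\theta Ja+(1-\theta)Jb$, then expanding the definition gives, for all $v,v'\in E$,
$$\phi(v,w)-\phi(v',w)=\theta[\phi(v,a)-\phi(v',a)]+(1-\theta)[\phi(v,b)-\phi(v',b)]. \tag{2}$$
For a nonempty closed convex set $D$, the generalized projection $\Pi_D(x)$ is the minimizer of $\phi(\cdot,x)$ on $D$. We write $B[x,\rho]$ for the closed ball with center $x$ and radius $\rho$.

The space $E$ is *$q$-uniformly convex* ($q\ge2$) if its modulus of convexity is at least a positive multiple of $\epsilon^q$. It is *$s$-uniformly smooth* ($1<s\le2$) if its modulus of smoothness is at most a multiple of $\epsilon^s$. The space $L^p$ has these properties with $q=\max\{p,2\}$ and $s=\min\{p,2\}$.

**Lemma 2.1.** [13] *If $\phi(a_n,b_n)\to0$ and one of the sequences $\{a_n\}$, $\{b_n\}$ is bounded, then $\|a_n-b_n\|\to0$.*

The next lemma is the power-type case of the Xu–Roach inequalities.

**Lemma 2.2.** [22] *Let $\rho>0$.*

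(i) *If $E$ is $q$-uniformly convex, there is $c>0$ with $\phi(x,y)\ge c\|x-y\|^q$ for $x,y\in B[0,\rho]$.*

(ii) *If $E$ is $s$-uniformly smooth, there is $L>0$ with $\phi(x,y)\le L\|x-y\|^s$ for $x,y\in B[0,\rho]$.*

We also use the three-point inequality (cf. [6]).

**Lemma 2.3.** *Let $D$ be nonempty, closed and convex, let $g:D\to\mathbb R$ be convex and lower semicontinuous, and let $x\in E$. Then $g+\phi(\cdot,x)$ has a unique minimizer $y$ on $D$, and*
$$g(v)+\phi(v,x)\ge g(y)+\phi(y,x)+\phi(v,y),\qquad v\in D.$$

*Proof.* Since $g$ has a continuous affine minorant, the sum is coercive. It is also strictly convex and weakly lower semicontinuous, so $y$ exists and is unique. Comparing $y$ with $y+\theta(v-y)$ and letting $\theta\downarrow0$ gives
$$g(v)-g(y)+2\langle v-y,Jy-Jx\rangle\ge0.$$
The last term on the left equals $\phi(v,x)-\phi(y,x)-\phi(v,y)$. $\square$

## 3. Rates for the Halpern extragradient method

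For $x\in C$, $\lambda>0$ and $\beta\in(0,1)$, the *basic step* computes
$$\begin{aligned}
y&=\arg\min\{\lambda f(x,v)+\tfrac12\phi(v,x):v\in C\},\\
z&=\arg\min\{\lambda f(y,v)+\tfrac12\phi(v,x):v\in C\},\\
t&=J^{-1}(\beta Jz+(1-\beta)JSz).
\end{aligned} \tag{3}$$
It costs two convex programs and one evaluation of $S$. The method of [12] reads as follows.

**Algorithm 3.1** (Halpern extragradient method [12]).

**Initialization.** Take $x_0,u\in C$.

**Step 1.** Compute $y_n,z_n,t_n$ by (3) with $(x,\lambda,\beta)=(x_n,\lambda_n,\beta_n)$.

**Step 2.** Set $x_{n+1}=\Pi_CJ^{-1}(\alpha_nJu+(1-\alpha_n)Jt_n)$.

We work under the following conditions.

**Condition A.**

- A1. $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$, for $x,y\in C$.
- A2. There are $c_1,c_2>0$ such that, for $x,y,z\in C$,
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\phi(y,x)-c_2\phi(z,y).$$
- A3. Each $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$.
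- A4. Each $f(x,\cdot)$ is convex and lower semicontinuous on $C$.

**Condition B.**

- B1. $S$ is quasi-$\phi$-nonexpansive: $\phi(v,Sx)\le\phi(v,x)$ for $v\in\mathrm{Fix}(S)$ and $x\in C$.
- B2. If $a_n\in C$, $a_n\rightharpoonup a$ and $a_n-Sa_n\to0$, then $Sa=a$.

**Condition C.**

- C1. All $\lambda_n$ lie in a compact interval $I_1\subset(0,\min\{\frac1{2c_1},\frac1{2c_2}\})$.
- C2. $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- C3. All $\beta_n$ lie in a compact interval $I_2\subset(0,1)$.

These are the hypotheses of [12, Theorem 3.1], except that its subdifferentiability and constraint qualification assumptions are replaced by lower semicontinuity. In A2 the arguments of $\phi$ are in the order used in the proof in [12]. They are printed in the opposite order in its statement; the two versions agree in Hilbert space.

We assume $F\ne\emptyset$. This set is closed and convex [12, 15]. Put
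$$x^\dagger=\Pi_F(u),\qquad d=\phi(x^\dagger,u).$$
For $\lambda\in I_1$ and $\beta\in I_2$, we attach to the basic step the computable number
$$T(x;\lambda,\beta)=(1-2\lambda c_1)\phi(y,x)+(1-2\lambda c_2)\phi(z,y)+\beta\phi(t,z)+(1-\beta)\phi(t,Sz).$$
Its four coefficients are bounded away from zero. The first two lemmas follow the arguments of [12].

**Lemma 3.1.** *For $x\in C$, $\lambda\in I_1$ and $\beta\in I_2$:*

(i) $2\lambda f(y,v)\ge\phi(v,z)-\phi(v,x)$ *for all $v\in C$;*

(ii) $\phi(v,t)\le\phi(v,x)-T(x;\lambda,\beta)$ *for all $v\in F$.*

*Proof.* Lemma 2.3, applied to the two programs in (3), gives
$$2\lambda f(x,z)+\phi(z,x)\ge2\lambda f(x,y)+\phi(y,x)+\phi(z,y),$$
$$2\lambda f(y,v)+\phi(v,x)\ge2\lambda f(y,z)+\phi(z,x)+\phi(v,z).$$
Adding them and using A2, we get
$$2\lambda f(y,v)+\phi(v,x)-\phi(v,z)\ge(1-2\lambda c_1)\phi(y,x)+(1-2\lambda c_2)\phi(z,y). \tag{4}$$
This proves (i). If $v\in F$, then $f(y,v)\le0$ by A1. By B1 and (2) with $v'=w=t$,
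$$\phi(v,t)\le\phi(v,z)-\beta\phi(t,z)-(1-\beta)\phi(t,Sz).$$
Together with (4), this gives (ii). $\square$

**Lemma 3.2.** *If $a_k\in C$, $a_k\rightharpoonup a$, $(\lambda_k,\beta_k)\in I_1\times I_2$ and $T(a_k;\lambda_k,\beta_k)\to0$, then $a\in F$.*

*Proof.* Let $y_k,z_k,t_k$ be given by (3) at $a_k$. Successive applications of Lemma 2.1 show that $y_k-a_k$, $z_k-y_k$, $t_k-z_k$ and $t_k-Sz_k$ tend to zero. Hence $y_k,z_k\rightharpoonup a$, and $Sa=a$ by B2.

Since $J$ is uniformly continuous on bounded sets, $\phi(v,z_k)-\phi(v,a_k)\to0$ for each $v\in C$. By A3, C1 and Lemma 3.1(i),
$$f(a,v)\ge\limsup_k f(y_k,v)\ge0. \qquad\square$$

We now define the modulus that governs the speed of the method:
$$\omega(\alpha)=\sup\Big\{d-\phi(x,u)-\frac{T(x;\lambda,\beta)}{\alpha}:\ x\in C,\ \lambda\in I_1,\ \beta\in I_2\Big\},\qquad\alpha>0.$$
It is the loss in the minimal value of $\phi(\cdot,u)$ when the constraint $x\in F$ is replaced by the penalty $T/\alpha$.

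**Lemma 3.3.** *We have $0\le\omega\le d$. Both $\omega$ and its least concave majorant on $(0,\infty)$ tend to zero as $\alpha\downarrow0$.*

*Proof.* The upper bound is clear. The lower bound holds because $T$ vanishes at $x^\dagger$, by Lemma 3.1(ii).

Suppose that $\omega(\theta_k)>\epsilon>0$ for some $\theta_k\to0$. Then there are $a_k,\lambda_k,\beta_k$ with
$$\phi(a_k,u)\le d-\epsilon,\qquad T(a_k;\lambda_k,\beta_k)\le d\theta_k.$$
By (1), a subsequence of $\{a_k\}$ converges weakly to some $a$. Lemma 3.2 gives $a\in F$, and weak lower semicontinuity gives $\phi(a,u)\le d-\epsilon$. This contradicts the definition of $d$.

Thus for each $\epsilon>0$ there is $\theta>0$ with $\omega\le\epsilon$ on $(0,\theta]$. The affine function $\alpha\mapsto\epsilon+d\alpha/\theta$ then majorizes $\omega$, which proves the last assertion. $\square$

We can now prove the first main result.

**Theorem 3.1.** *Let $E$ be uniformly convex and uniformly smooth, let Conditions A, B and C hold, and let $F\ne\emptyset$. Put $\pi_n=\prod_{k<n}(1-\alpha_k)$. Then Algorithm 3.1 satisfies*
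$$\phi(x^\dagger,x_n)\le2\pi_n\phi(x^\dagger,x_0)+2\sum_{k=0}^{n-1}\frac{\alpha_k\pi_n}{\pi_{k+1}}\,\omega(2\alpha_k). \tag{5}$$
*The right-hand side tends to zero, and $x_n,y_n,z_n\to x^\dagger$ in norm. If $\alpha_n=2/(n+3)$ and $\Omega$ is any concave majorant of $\omega$ on $(0,\infty)$, then*
$$\phi(x^\dagger,x_n)\le\frac{4\phi(x^\dagger,x_0)}{n^2}+16\,\Omega\Big(\frac1n\Big),\qquad n\ge1. \tag{6}$$

*Proof.* Write
$$T_n=T(x_n;\lambda_n,\beta_n),\qquad b_n=\phi(x^\dagger,x_n)-\tfrac12T_n.$$
By Lemma 3.1(ii), $\phi(x^\dagger,t_n)\le b_n$ and $T_n\le\phi(x^\dagger,x_n)\le2b_n$.

Let $w=J^{-1}(\alpha_nJu+(1-\alpha_n)Jt_n)$. Lemma 2.3 with $g=0$, followed by (2), gives
$$\begin{aligned}
\phi(x^\dagger,x_{n+1})&\le\phi(x^\dagger,w)-\phi(x_{n+1},w)\\
&\le\alpha_n[d-\phi(x_{n+1},u)]+(1-\alpha_n)b_n.
\end{aligned}$$
Subtracting $\frac12T_{n+1}$, we obtain
$$\begin{aligned}
b_{n+1}&\le(1-\alpha_n)b_n+\alpha_n\Big[d-\phi(x_{n+1},u)-\frac{T_{n+1}}{2\alpha_n}\Big]\\
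&\le(1-\alpha_n)b_n+\alpha_n\omega(2\alpha_n).
\end{aligned}$$
Induction yields (5).

The weights $\alpha_k\pi_n/\pi_{k+1}$ sum to $1-\pi_n$, and each tends to zero as $n\to\infty$ because $\pi_n\to0$. Since $\omega(2\alpha_k)\to0$, the right-hand side of (5) tends to zero. Then $T_n\to0$ as well, and Lemma 2.1 gives the convergence of the three sequences.

For $\alpha_n=2/(n+3)$ we have
$$\pi_n=\frac2{(n+1)(n+2)},\qquad\frac{\alpha_k\pi_n}{\pi_{k+1}}=\frac{2(k+2)}{(n+1)(n+2)}.$$
As $\Omega$ is nonnegative and concave, $\Omega(\alpha)/\alpha$ is nonincreasing. Hence $\omega(2\alpha_k)\le\frac{4n}{k+3}\Omega(1/n)$ for $k<n$. Substitution in (5) gives (6). $\square$

To obtain explicit exponents we consider a Hölder error bound.

**Condition D.** There is $\gamma\in(0,1]$ such that, for each $\rho>0$ and some $\kappa(\rho)>0$,
$$\operatorname{dist}(x,F)\le\kappa(\rho)\big(\|x-y\|+\|y-z\|+\|z-Sz\|\big)^\gamma$$
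whenever $x\in C\cap B[0,\rho]$, $\lambda\in I_1$, and $y,z$ are given by (3).

For example, in Euclidean space the Łojasiewicz inequality gives Condition D with some $\gamma$ when $C$ is compact and semialgebraic and $f,S$ are continuous and semialgebraic.

From now on, $K$ denotes positive constants that depend only on $E$ and its exponents $q,s$, on $c_1,c_2,I_1,I_2,\gamma,\kappa(\cdot)$, and on an upper bound for $\|u\|,\|x_0\|,\|x^\dagger\|$.

**Lemma 3.4.** *Let $E$ be $q$-uniformly convex and let Condition D hold. For each $\rho>0$, with $K$ depending also on $\rho$,*
$$\operatorname{dist}(x,F)\le K\,T(x;\lambda,\beta)^{\gamma/q}\qquad(x\in C\cap B[0,\rho],\ \lambda\in I_1,\ \beta\in I_2).$$

*Proof.* We have $T\le\phi(x^\dagger,x)\le K$. By (1), the points $y,z,t,Sz$ therefore lie in a ball of radius $K$. By Lemma 2.2(i), each of $\|x-y\|$, $\|y-z\|$, $\|z-t\|$ and $\|t-Sz\|$ is at most $KT^{1/q}$. Now apply Condition D. $\square$

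**Theorem 3.2.** *In addition to the hypotheses of Theorem 3.1, let $E$ be $q$-uniformly convex, let Condition D hold, and take $\alpha_n=2/(n+3)$. Then*
$$\phi(x^\dagger,x_n)\le Kn^{-\gamma/(q-\gamma)},\qquad\|x_n-x^\dagger\|\le Kn^{-\gamma/(q(q-\gamma))}\qquad(n\ge1).$$

*Proof.* In the definition of $\omega$ it suffices to consider points with $\phi(x,u)\le d$, and these form a bounded set. Let $v\in F$ be nearest in norm to such an $x$. Since $\phi(\cdot,u)$ is Lipschitz on bounded sets, Lemma 3.4 gives
$$d-\phi(x,u)\le\phi(v,u)-\phi(x,u)\le K\|v-x\|\le KT(x;\lambda,\beta)^{\gamma/q}.$$
Consequently,
$$\omega(\alpha)\le\sup_{T\ge0}\{KT^{\gamma/q}-T/\alpha\}\le K\alpha^{\gamma/(q-\gamma)}.$$
The last function is concave because $\gamma/(q-\gamma)\le1$. The claims follow from (6) and Lemma 2.2(i). $\square$

## 4. Restarted Halpern extragradient method

The anchor slows Algorithm 3.1 even on trivial problems. If $C=[0,1]$, $f=0$, $S=0$ and $u=1$, then $x^\dagger=0$ and $x_{n+1}\ge\alpha_n$. By C2 the errors are not summable, so the convergence is never linear.

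The next method uses the anchor only when a local search fails. Stage $k$ looks for a point with $T\le2^{-k}$ in a slowly expanding ball around the previous output. The ball controls the displacement in norm, which $\phi$ alone controls only with a loss when $q>s$.

**Algorithm 4.1** (Restarted Halpern extragradient method).

**Initialization.** Take $x_0,u\in C$, $\lambda\in I_1$, $\beta\in I_2$ and $s\in(1,2]$. Write $t(x)$ and $T(x)$ for the results of the basic step with these $\lambda,\beta$. Let $\{x_n\}$ be the sequence of Algorithm 3.1 with $\lambda_n=\lambda$, $\beta_n=\beta$ and $\alpha_n=2/(n+3)$; its terms are computed only when Step 3 needs them. Set $w_0=x_0$, $m=0$ and $k=1$.

**Step 1.** Set $\tau_k=2^{-k}$, $\rho_j=(j\tau_k)^{1/s}$ for $j\ge0$, $v_0=w_{k-1}$ and $i=0$.

**Step 2.** Compute $t(v_i)$ and $T(v_i)$.

- **Step 2.1.** If $T(v_i)\le\tau_k$, set $w_k=v_i$ and go to Step 4.
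- **Step 2.2.** Otherwise, if $\rho_{i+1}>k^{-2}$, go to Step 3.
- **Step 2.3.** Otherwise, set $v_{i+1}=\Pi_{C\cap B[w_{k-1},\rho_{i+1}]}(t(v_i))$, increase $i$ by one and repeat Step 2.

**Step 3.** Find the least $n>m$ with $T(x_n)\le\tau_k$. Set $w_k=x_n$ and $m=n$.

**Step 4.** Increase $k$ by one and return to Step 1.

We measure the cost by the number of basic steps, including those made in Step 3. Each basic step is accompanied by at most one generalized projection. Let $\bar w_n$ be the last point $w_k$ available after $n$ basic steps.

**Lemma 4.1.** *Under Conditions A–C and $F\neq\emptyset$, every stage terminates, and $T(w_k)\le\tau_k$ for $k\geq1$. All the points $w_k$ and $v_i$ lie in a ball of radius $K$.*

*Proof.* Step 2 is executed at most $2^k+1$ times in stage $k$. Step 3 terminates because $T(x_n)\le\phi(x^\dagger,x_n)\to0$. In either case the output satisfies $T(w_k)\le\tau_k$.

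In stage $k$ we have $\|v_i-w_{k-1}\|\le\rho_i\le k^{-2}$. Hence every $w_k$ and every $v_i$ is within $\sum_jj^{-2}$ of some $x_n$. The sequence $\{x_n\}$ is bounded by (5), (1) and $\omega\le d$. $\square$

**Lemma 4.2.** *Suppose in addition that $E$ is $q$-uniformly convex and $s$-uniformly smooth and that Condition D holds. If $k\ge2$ and $T(v_i)>\tau_k$ in stage $k$, then*
$$i+1\le K\tau_k^{s\gamma/q-1}\qquad\text{and}\qquad\rho_{i+1}\le K\tau_k^{\gamma/q}.$$

*Proof.* Let $v\in F$ be nearest in norm to $w_{k-1}$, and put $\delta=\|v-w_{k-1}\|$. Since $T(w_{k-1})\le2\tau_k$, Lemma 3.4 gives $\delta\le K\tau_k^{\gamma/q}$. Let $i_0=\lceil\delta^s/\tau_k\rceil$. As $s\gamma\le q$ and $\tau_k\le1$,
$$i_0\le K\tau_k^{s\gamma/q-1}.$$
This proves the first inequality if $i<i_0$.

Suppose $i\ge i_0$. For $j\ge i_0$ we have $\rho_j\ge\delta$, so $v\in C\cap B[w_{k-1},\rho_j]$. Lemmas 2.3 and 3.1(ii) give
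$$\phi(v,v_{j+1})\le\phi(v,t(v_j))\le\phi(v,v_j)-\tau_k\qquad(i_0\le j<i),$$
and also $\phi(v,v_i)\ge T(v_i)>\tau_k$. Both $v$ and $v_{i_0}$ lie in $B[w_{k-1},\rho_{i_0}]$. By Lemma 2.2(ii),
$$(i-i_0+1)\tau_k\le\phi(v,v_{i_0})\le K(2\rho_{i_0})^s\le Ki_0\tau_k.$$
Thus $i+1\le Ki_0$, which proves the first inequality. The second follows from the definition of $\rho_{i+1}$. $\square$

We now prove the second main result.

**Theorem 4.1.** *Let $E$ be uniformly convex and uniformly smooth, let Conditions A, B and C hold, and let $F\ne\emptyset$.*

(i) *For any choice of $s$, the sequence $\{w_k\}$ of Algorithm 4.1 converges strongly to a point $w^*\in F$. If Step 3 is used infinitely often, then $w^*=\Pi_F(u)$.*

(ii) *Suppose also that $E$ is $q$-uniformly convex and $s$-uniformly smooth, with the $s$ used in the algorithm, and that Condition D holds. Then Step 3 is used only finitely often and, for $n\ge1$,*
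$$\|\bar w_n-w^*\|\le\begin{cases}Kn^{-\gamma/(q-s\gamma)}&\text{if }s\gamma<q,\\ Ke^{-n/K}&\text{if }q=s=2\text{ and }\gamma=1.\end{cases}$$

*Proof.* (i) If Step 3 is used finitely often, then $\|w_k-w_{k-1}\|\le k^{-2}$ for large $k$. Hence $\{w_k\}$ converges strongly. Since $T(w_k)\to0$, the limit lies in $F$ by Lemma 3.2.

Otherwise, for large $k$ let $l(k)$ be the last stage up to $k$ that used Step 3, and write $w_{l(k)}=x_{n(k)}$. Both $l(k)$ and $n(k)$ tend to infinity. By Theorem 3.1,
$$\|w_k-x^\dagger\|\le\|x_{n(k)}-x^\dagger\|+\sum_{j>l(k)}j^{-2}\to0.$$

(ii) With $K$ as in Lemma 4.2, choose $k_0\ge2$ such that $K2^{-k\gamma/q}\le k^{-2}$ for all $k\ge k_0$. By that lemma, a stage $k\ge k_0$ never reaches Step 3, costs at most $K2^{k(1-s\gamma/q)}$ basic steps, and satisfies $\|w_k-w_{k-1}\|\le K2^{-k\gamma/q}$. Summing, and using Lemma 4.1 for $k<k_0$, we obtain
$$\|w_k-w^*\|\le K2^{-k\gamma/q},\qquad k\ge0. \tag{7}$$

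The stages before $k_0$ cost at most $K$ basic steps in total. Indeed, each executes Step 2 at most $2^{k_0}+1$ times. By Theorem 3.2 there is $n_0\le K$ with $T(x_n)\le\tau_{k_0}$ for $n\ge n_0$, so $m$ never exceeds $n_0+k_0$.

The total cost $N_k$ of the first $k$ stages therefore satisfies
$$N_k\le K2^{k(1-s\gamma/q)}\quad\text{if }s\gamma<q,\qquad N_k\le Kk\quad\text{if }s\gamma=q.$$
If $k$ is the last stage completed after $n$ basic steps, then $n\le N_{k+1}$. Combining this with (7) proves (ii). $\square$

**Remark 4.1.** Algorithm 4.1 uses neither $\gamma$ nor $\kappa$, and does not need to know whether Condition D holds. If $F$ is a single point, Algorithms 3.1 and 4.1 have the same limit.

## 5. Lower bounds

An *$n$-query method* knows $E$, $C$, $u$, $f$ and $\gamma$. It evaluates $S$ at $n$ adaptively chosen points of $C$ and returns a point $\hat x\in E$. It may use arbitrary computation, memory and randomization. Algorithms 3.1 and 4.1, stopped after $n$ basic steps, are such methods.

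All our examples have $f=0$. Condition A then holds, and $y=z=x$ in (3). Let $\mathcal P_\gamma(E)$ be the class of problems with $f=0$, $u\in C\subset B[0,4]$ and $F\ne\emptyset$ that satisfy Condition B and
$$\operatorname{dist}(x,F)\le10\,\|x-Sx\|^\gamma,\qquad x\in C. \tag{8}$$
The constants in Theorems 3.2 and 4.1(ii) are uniform over this class. Any bound of the form (8), with any constant, implies B2 when $F$ is closed and convex.

Each example hides a vector $\sigma\in\{-1,1\}^N$, and each $x\in C$ has distinguished coordinates $\xi_1,\dots,\xi_N$. Call $i$ an *error* of $x$ if $\sigma_i\xi_i\le0$. The *scan* of $x$ lists the indices by decreasing $|\xi_i|$, breaking ties by index. It reads the signs $\sigma_i$ in that order and stops just after the first error. If there is no error, it reads all the signs.

**Lemma 5.1.** *Let $N=100n$, and let $S_\sigma:C\to C$, $\sigma\in\{-1,1\}^N$, be mappings on a common set $C$. Suppose that $S_\sigma x$ is determined by $x$, the signs read in its scan, and one further bit that may depend on $x$ and $\sigma$. Then for every $n$-query method with output in $C$ there is $\sigma$ for which, with probability at least $1/2$, the output has at least $N/4$ errors.*

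*Proof.* First let the method be deterministic. Let $k_j$ be the number of signs read for the first time in the scan of the $j$th query. They belong to the first $k_j$ previously unread indices in the scan order. All of them, except possibly the last, agree with the signs of the corresponding $\xi_i$. Given the earlier scans and answers, the $j$th scan and answer can therefore be reconstructed from $k_j$, the last new sign (if any), and the further bit.

Since $\sum k_j\le N$, the number of possible outputs is at most
$$4^n\binom{N+n}{n}\le(404e)^n\le e^{8n}.$$
For a fixed output and uniformly random $\sigma$, Hoeffding's inequality bounds the probability of fewer than $N/4$ errors by $e^{-N/8}$. Hence the method has fewer than $N/4$ errors for a proportion at most $e^{8n-12.5n}<1/2$ of all $\sigma$. For a randomized method, average this bound over its random choices. $\square$

**Theorem 5.1.** *Let $1<p<\infty$, $\gamma\in(0,1]$, $q=\max\{p,2\}$ and $s=\min\{p,2\}$. There is $c=c(p,\gamma)>0$ such that, for every $n\ge1$ and every $n$-query method in $L^p[0,1]$, the following hold.*

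(i) *For some problem in $\mathcal P_\gamma(L^p)$, with probability at least $1/2$,*
$$\|\hat x-\Pi_F(u)\|\ge c\,n^{-\gamma/(q(q-\gamma))}.$$

(ii) *If $s\gamma<q$, then for some problem in $\mathcal P_\gamma(L^p)$ with a unique solution, with probability at least $1/2$,*
$$\operatorname{dist}(\hat x,F)\ge c\,n^{-\gamma/(q-s\gamma)}.$$

(iii) *Let $p=2$, $I_2=\{1/2\}$, and let $\Omega:(0,\infty)\to(0,1]$ be concave with $\Omega(1)=1$. For some problem satisfying Conditions A and B, with $F\neq\emptyset$, $C\subset B[0,4]$ and $\omega\le256\,\Omega$, with probability at least $1/2$,*
$$\|\hat x-\Pi_F(u)\|^2\ge\Omega(1/n)/1600.$$

*Proof.* Put $N=100n$. The spaces $\ell_p^{N+1}$, $\ell_2^{N+1}$ and $\ell_2^{N+1}\oplus_p\mathbb R$ embed isometrically in $L^p[0,1]$, by means of disjointly supported functions and independent Gaussian variables. The functional $\phi$ of a subspace is the restriction of that of the whole space. We may therefore build the examples in these spaces.

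Replacing $\hat x$ by its nearest point in $C$ at most doubles its distance to each point of $C$. At the cost of a factor $2$, we assume $\hat x\in C$.

**Proof of (i).** Work in $\ell_q^{N+1}$ and write $x=(\xi_0,\xi_1,\dots,\xi_N)$. Let $a,\delta>0$ satisfy $Na^q=\delta\le1$. Put
$$u=0,\qquad C=[0,3]\times[-a,a]^N\subset B[0,4],$$
$$g_i(x)=1+\delta\Big(1-\frac{\sigma_i\xi_i}{a}\Big)-\xi_0,\qquad C_i=\{x\in C:g_i(x)\le0\}\qquad(1\le i\le N).$$
Define $S_\sigma x=\Pi_{C_i}(x)$, where $i$ is chosen as follows. If $x$ has an error, $i$ is the first error in its scan. Otherwise $i$ is the least index maximizing $g_i(x)$. In both cases $i$ maximizes $g_i(x)$, and $S_\sigma x$ is determined by $x$ and its scan. Thus $F=\mathrm{Fix}(S_\sigma)=\bigcap_iC_i$, and B1 follows from Lemma 2.3.

Let $r=\|x-S_\sigma x\|$. Increasing $\xi_0$ by $\max\{g_i(x),0\}$ gives a point of $F$. Since $g_i(S_\sigma x)\le0$, comparing the coordinates $0$ and $i$ of $x$ and $S_\sigma x$ yields
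$$\operatorname{dist}(x,F)\le r+\delta\min\{r/a,2\}. \tag{9}$$
In particular, B2 holds.

The point $v=(1,a\sigma)$ lies in $F$, and $Jv$ is a positive multiple of $(1,a^{q-1}\sigma)$. For $x\in F$,
$$\langle x-v,(1,a^{q-1}\sigma)\rangle=\xi_0-1-a^q\sum_{i=1}^N\Big(1-\frac{\sigma_i\xi_i}a\Big)=-\frac1N\sum_{i=1}^Ng_i(x)\ge0.$$
Hence $v=\Pi_F(0)$. A point with at least $N/4$ errors satisfies
$$\|\hat x-v\|\ge a(N/4)^{1/q}=(\delta/4)^{1/q}. \tag{10}$$

Now take $a=N^{-1/(q-\gamma)}$ and $\delta=a^\gamma$. Then $\delta\min\{r/a,2\}\le2r^\gamma$. Also $r\le8r^\gamma$, because $r\le8$. So (9) implies (8). Lemma 5.1 and (10) prove (i).

**Proof of (iii).** Use the same construction with $q=2$, $\delta=\Omega(1/N)$ and $a^2=\delta/N$. Here $T=r^2/4$ and $d-\|x\|^2\le8\operatorname{dist}(x,F)$. By (9),
$$\begin{aligned}
\omega(\alpha)&\le\sup_{r\ge0}\Big\{8r-\frac{r^2}{8\alpha}\Big\}+\sup_{r\ge0}\Big\{8\delta\min\{r/a,2\}-\frac{r^2}{8\alpha}\Big\}\\
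&\le128\alpha+128\,\delta\min\{1,N\alpha\}.
\end{aligned}$$
The function $\Omega$ is nondecreasing and $\Omega(\alpha)/\alpha$ is nonincreasing. So for $\alpha\le1$ the last expression is at most $256\,\Omega(\alpha)$. For $\alpha>1$ we have $\omega(\alpha)\le d\le2$ and $\Omega(\alpha)=1$.

Finally, $\delta\ge\Omega(1/n)/100$. Lemma 5.1 and (10), with the factor $2$ above, give a squared error of at least $\delta/16\ge\Omega(1/n)/1600$.

**Proof of (ii) for $p\ge2$.** Here $2\gamma<p$. Put
$$r=(5N)^{-1/(p-2\gamma)},\qquad a^2=5r^p,\qquad\epsilon=a\sqrt N=r^\gamma\le1.$$
In $\ell_2^{N+1}\oplus_p\mathbb R$, let $C$ consist of the points $x=(h,\zeta)$ with
$$h=(1,\xi_1,\dots,\xi_N),\qquad|\xi_i|\le a,\qquad|\zeta|\le r.$$
Let $u$ be the center of $C$, and put $h_\sigma=(1,a\sigma)$ and $v=(h_\sigma,0)$.

If $x$ has no error, set $S_\sigma x=v$. Otherwise let $i$ be the first error in its scan. Obtain $S_\sigma x$ by replacing $\xi_i$ with $a\sigma_i$, and replacing $\zeta$ with $-r$ if $\zeta\ge0$ and with $r$ if $\zeta<0$. Then $F=\{v\}$.

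To check B1, put $\theta=\|h\|_2/\|x\|$. The first component of $Jx$ is $\theta^{p-2}h$, so
$$\phi(v,x)-\|h_\sigma-h\|_2^2=\|x\|^2(1-\theta^2)+2\langle h_\sigma,h\rangle(1-\theta^{p-2}).$$
Both $1-\theta^2$ and $1-\theta^{p-2}$ lie between $0$ and $1-\theta^p=|\zeta|^p/\|x\|^p$. Moreover, $\|x\|\ge1$ and $0\le\langle h_\sigma,h\rangle\le2$. Hence
$$0\le\phi(v,x)-\|h_\sigma-h\|_2^2\le5r^p=a^2\qquad(x\in C).$$
Correcting an error lowers $\|h_\sigma-h\|_2^2$ by at least $a^2$. This proves B1.

On $C$ we have $\|x-v\|\le2\epsilon+r\le3r^\gamma$. If $x$ has an error, then $\|x-S_\sigma x\|\ge r$. Otherwise $\|x-S_\sigma x\|=\|x-v\|\le3$. Thus (8) holds in both cases.

A point with at least $N/4$ errors is at distance at least $\epsilon/2$ from $v$. Since $\epsilon=(500n)^{-\gamma/(p-2\gamma)}$, Lemma 5.1 gives the claim.

**Proof of (ii) for $1<p<2$.** Put
$$r=(4\cdot8^pN)^{-1/(2-p\gamma)}<\tfrac12,\qquad a^p=4r^2,\qquad\epsilon=aN^{1/p}=\frac{r^\gamma}8\le\frac18.$$
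In $\ell_p^{N+1}$, let $h(\eta)=(1,\eta)/\|(1,\eta)\|$ for $\eta\in[-a,a]^N$, and let
$$C=\{\rho h(\eta):0\le\rho\le2,\ \eta\in[-a,a]^N\}.$$
This is the intersection of a closed convex cone with $B[0,2]$. For $x=0$ we take $\eta=0$. The distinguished coordinates of $x$ are its last $N$ coordinates. Put $u=0$ and $v=h(a\sigma)$. Then
$$\|h(\eta)-v\|\le2\|\eta-a\sigma\|\le4\epsilon. \tag{11}$$

With $\mu(\eta)=\langle v,Jh(\eta)\rangle$, we have
$$\phi(v,\rho h(\eta))=1-2\rho\mu(\eta)+\rho^2=1-\mu(\eta)^2+(\rho-\mu(\eta))^2, \tag{12}$$
$$\mu(\eta)=\frac{1+a\sum_j\sigma_j\operatorname{sgn}(\eta_j)|\eta_j|^{p-1}}{(1+\epsilon^p)^{1/p}\,(1+\|\eta\|^p)^{1-1/p}}.$$
The numerator lies in $[1-\epsilon^p,1+\epsilon^p]$, and the denominator is at most $1+\epsilon^p$. Since $v$ and $Jh(\eta)$ are unit vectors,
$$\tfrac34\le1-2\epsilon\le\mu(\eta)\le1. \tag{13}$$

Let $\eta'$ be obtained from $\eta$ by replacing $\eta_i$ with $a\sigma_i$ at an error $i$. The numerator increases by at least $a^p$, and $\|\eta\|^p$ increases by at most $a^p$. As $1-1/p\le1/2$ and $a^p\le\epsilon^p\le1/8$,
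$$\frac{\mu(\eta')}{\mu(\eta)}\ge\frac{1+\frac89a^p}{1+\frac12a^p}\ge1+\frac{a^p}3.$$
By (13),
$$\mu(\eta')-\mu(\eta)\ge a^p/4=r^2. \tag{14}$$

For $x=\rho h(\eta)$, define $S_\sigma x$ in three cases.

*Case 1: $x$ has no error.* Set $S_\sigma x=v$. Then $\phi(v,S_\sigma x)=0$ and $\|x-v\|=\|x-S_\sigma x\|\le3$.

*Case 2: $x$ has an error and $|\rho-1|\ge4\epsilon$.* Set $S_\sigma x=h(\eta)$. By (13), $|1-\mu(\eta)|\le|\rho-\mu(\eta)|$, so (12) gives $\phi(v,S_\sigma x)\le\phi(v,x)$. By (11),
$$\|x-v\|\le2|\rho-1|=2\|x-S_\sigma x\|\le2.$$

*Case 3: $x$ has an error and $|\rho-1|<4\epsilon$.* Form $\eta'$ at the first error in the scan. Put $\rho'=\rho+r$ if $\rho\le\mu(\eta')$, and $\rho'=\rho-r$ otherwise. This choice is the further bit allowed in Lemma 5.1. Set $S_\sigma x=\rho'h(\eta')$, which lies in $C$.

Since $\rho>1/2$, (12) and (14) show that passing from $\eta$ to $\eta'$ lowers $\phi(v,\cdot)$ by at least $r^2$. Passing from $\rho$ to $\rho'$ then raises it by at most $r^2$. Hence $\phi(v,S_\sigma x)\le\phi(v,x)$. Moreover, $\|x-S_\sigma x\|\ge|\rho-\rho'|=r$, while $\|x-v\|\le8\epsilon=r^\gamma$ by (11).

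Thus $F=\{v\}$, and B1 and (8) hold in all cases. Each distinguished coordinate of $v$ has modulus at least $a/2$. A point with at least $N/4$ errors is therefore at distance at least
$$\frac a2\Big(\frac N4\Big)^{1/p}\ge\frac\epsilon8$$
from $v$. Since $\epsilon$ is a constant multiple of $n^{-\gamma/(2-p\gamma)}$, Lemma 5.1 completes the proof. $\square$

## 6. Conclusions

Under its original hypotheses, the Halpern extragradient method satisfies an error estimate at every iteration. Under a Hölder error bound in $L^p$, the weights $\alpha_n=2/(n+3)$ make it optimal in the worst case for approximating $\Pi_F(u)$. If any solution is acceptable, the restarted method keeps strong convergence under the original hypotheses. Under the error bound it attains the optimal faster exponent in $L^p$, or a linear rate when $p=2$ and $\gamma=1$.

The examples in Sect. 5 depend on $n$, have dimension proportional to $n$, and owe their difficulty to $S$. They do not exclude faster methods in a fixed finite dimension or for more special mappings. We have not treated the linesearch method of [12], which dispenses with Condition A2.
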